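\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Rad}{\hat{\mathfrak{R}}_l}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ta}{\tilde{\alpha}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\mat}[1]{\mathbf{#1}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Complexity Bound for Distribution Adaptable Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learner facing a drifting data stream has few labels at each moment, and must rely on its previous model and on unlabeled data. The Distribution Adaptable Learning (DAL) framework of Xu et al.\ does both. Its main theorem determines the Rademacher complexity of the resulting hypothesis class, up to a constant, by an explicit trace. We prove this theorem from first principles, using one matrix multiplication and one sign-flip argument. The latter gives the sharp Kahane--Khintchine inequality directly in Hilbert space, without Fourier analysis, calculus or a reduction to scalars. The lower constant $2^{-1/4}$ in the original statement is false; we obtain the optimal constant $2^{-1/2}$. We also prove the accompanying generalization bounds, for a local step and for the whole trajectory, under explicit assumptions on how the classifiers depend on the data.
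\end{abstract}

\end{frontmatter}

\section{Introduction}

When data arrive in batches from a slowly changing source, the previous classifier is informative but out of date, and the new batch seldom has enough labels to train a replacement. Xu, Tang, Liu, Qian and Hou \cite{DAL} proposed Distribution Adaptable Learning (DAL) for this situation. It pulls a linear model toward a transported copy of its predecessor and smooths it along a neighborhood graph.

Their analysis contains three theorems, whose numbering we keep. Theorem 1 bounds the risk at one step by Rademacher complexities. Theorem 2 estimates these complexities from both sides. Theorem 3 bounds the average generalization gap by the length of the weight trajectory. We regard Theorem 2 as the main theorem: it alone involves the two DAL regularizers, and it has by far the longest proof.

That proof uses the representer theorem, a projection onto the range of the kernel matrix, a diagonalization and the Woodbury formula. It then quotes the Kahane--Khintchine inequality. A shorter known route passes through a deformed kernel \cite{SR,MVL} and relies on the same inequality. The quoted inequality holds the real difficulty, because in dimension one the lower bound of Theorem 2 is exactly Szarek's sharp Khintchine inequality \cite{Szarek}. We therefore prove it too.

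This paper makes three contributions.

\begin{itemize}
\item We give a complete elementary proof of the main theorem. It consists of Lemma \ref{flip} and the proof of Theorem \ref{main}, and uses no outside result beyond the triangle and Cauchy--Schwarz inequalities. The new step is the single line (\ref{key}). It proves, for vectors, a moment inequality that Tang and Tkocz \cite{TT} recently obtained for scalars.
\item We prove the trajectory bound without Rademacher complexity or contraction, and with a smaller constant. For completeness we also derive the local bound from Lemma \ref{flip} in the standard way.
\item We justify each departure from the printed statements by a counterexample. The lower constant in Theorem 2 must be $2^{-1/2}$, and Theorems 1 and 3 cannot allow arbitrary dependence on the sample.
\end{itemize}

Section 2 fixes the setting. Section 3 contains the proofs and the counterexamples. Section 4 compares the argument with earlier ones, and Section 5 concludes.

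\section{The DAL Problem}

\subsection{Notations and Problem Setting}

A batch has $l$ labeled examples $(\bm{x}_i,\bm{y}_i)$, drawn i.i.d.\ from the current distribution, and $u$ unlabeled points. A matrix $\mat{W}=[\bm{w}_1,\dots,\bm{w}_C]\in\mathbb{R}^{d\times C}$ defines the classifier $\bm{h}(\bm{x})=\mat{W}^\top\bm{x}$. The loss $\ell$ takes values in $[0,B]$ and is $L$-Lipschitz in the score vector for the Euclidean norm. Table \ref{notation} lists the remaining notation. With independent uniform signs $\sigma_i$ and a confidence level $\delta\in(0,1)$, put
$$
\Rad(\mathcal{F})=\frac1l\,\E_{\bm\sigma}\sup_{f\in\mathcal{F}}\sum_{i=1}^l\sigma_if(\bm{x}_i),
\qquad
\varepsilon=B\sqrt{\frac{\log(1/\delta)}{2l}}.
$$

\begin{table}[h]
\centering
\caption{Notation for one batch.}
\label{notation}
\small
\begin{tabular}{cl}
\toprule
Notation & Definition\\
\midrule
$R$, $\hat R_l$ & Expected loss, and average loss on the labeled examples\\
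$\mat{X}$, $\mat{X}_l$ & Matrices whose columns are all the points, and the labeled points\\
$\mat{K}$, $\mat{K}_l$, $\mat{K}_{ll}$ & $\mat{X}^\top\mat{X}$, \ $\mat{X}_l^\top\mat{X}$, \ $\mat{X}_l^\top\mat{X}_l$\\
$\mat{G}$ & Any matrix such that $\mat{G}\mat{G}^\top$ is the graph Laplacian\\
$\mat{Z}$ & $\mat{X}\mat{G}$\\
$\bar{\mat{W}}=[\bar{\bm{w}}_1,\dots,\bar{\bm{w}}_C]$ & The previous model after transport\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The DAL framework}

For $\alpha>0$ and $\beta\ge0$, DAL minimizes
\begin{equation}\label{objective}
\hat R_l(\mat{W})+\alpha\|\mat{W}-\bar{\mat{W}}\|_F^2+\beta\|\mat{Z}^\top\mat{W}\|_F^2 .
\end{equation}
The hypothesis class that \cite{DAL} assigns to the $j$-th score is the ellipsoid
\begin{equation}\label{class}
\cH_j=\left\{\bm{x}\mapsto(\bar{\bm{w}}_j+\bm{v})^\top\bm{x}:\ \bm{v}^\top\mat{P}\bm{v}\le1\right\},
\qquad
\mat{P}=\ta\mat{I}+\tb\mat{Z}\mat{Z}^\top,
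\end{equation}
with $\ta=C\alpha/\hat R_l(\bar{\mat{W}})$ and $\tb=C\beta/\hat R_l(\bar{\mat{W}})$. We allow any center $\bar{\bm{w}}_j$ and any $\ta>0$, $\tb\ge0$.

\section{Theoretical Analysis}

We begin with two lemmas. The first is the core of the main theorem.

\begin{lemma}[Kahane--Khintchine Inequality in Hilbert Space]\label{flip}
Let $\bm{a}_1,\dots,\bm{a}_l$ lie in a real inner product space. Put $S=\sum_i\sigma_i\bm{a}_i$ and $U=(\sum_i\|\bm{a}_i\|^2)^{1/2}$. Then
$$U/\sqrt2\le\E\|S\|\le U.$$
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{flip}}~~~
Expanding the square gives $\E\|S\|^2=U^2$, and hence the upper bound. Let $S_i=S-2\sigma_i\bm{a}_i$ be the sum with its $i$-th sign flipped. Since $\|S_i\|^2=\|S\|^2-4\langle S,\sigma_i\bm{a}_i\rangle+4\|\bm{a}_i\|^2$, we have
$$
\sum_iS_i=(l-2)S,\qquad \sum_i\|S_i\|^2=(l-4)\|S\|^2+4U^2 .
$$
Flipping $\sigma_i$ preserves the distribution of the signs and exchanges $S$ with $S_i$. The triangle inequality, followed by this exchange, gives
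\begin{equation}\label{key}
(l-2)\,\E\|S\|^3\le\sum_i\E\|S\|^2\|S_i\|=\sum_i\E\|S_i\|^2\|S\|=(l-4)\,\E\|S\|^3+4U^2\,\E\|S\| .
\end{equation}
Thus $\E\|S\|^3\le2U^2\,\E\|S\|$. By Cauchy--Schwarz,
$$
U^4=(\E\|S\|^2)^2\le\E\|S\|\cdot\E\|S\|^3\le2U^2(\E\|S\|)^2,
$$
which is the lower bound (trivial if $U=0$). \qed

\medskip
The second lemma records two classical facts. It is used only for Theorems \ref{local} and \ref{trajectory}.

\begin{lemma}[Hoeffding \cite{Hoeffding}, McDiarmid \cite{McDiarmid}]\label{conc}
(i) If $Y$ takes values in an interval of length $b$, then $\E e^{s(Y-\E Y)}\le e^{s^2b^2/8}$ for all real $s$.
(ii) If $Y$ is a function of $l$ independent variables, and changing any one of them moves $Y$ by at most $b$, then $Y\le\E Y+b\sqrt{l\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{lemma}

\subsection{Generalization Ability of DAL}

The bound for a local step explains why $\Rad(\cH_j)$ matters. Its proof is the usual symmetrization \cite{BM} followed by Maurer's contraction argument \cite{Maurer}. We claim no novelty for it, and the main theorem does not depend on it.

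\begin{theorem}\label{local}
Let $\cH=\cH_1\times\dots\times\cH_C$, where the $\cH_j$ are any nonempty classes of linear functions chosen independently of the labeled sample. With probability at least $1-\delta$, every $\bm{h}\in\cH$ satisfies
$$
R(\bm{h})\le\hat R_l(\bm{h})+2\sqrt2L\sum_{j=1}^C\Rad(\cH_j)+3\varepsilon .
$$
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{local}}~~~
By continuity in the weights, all suprema may be taken over a countable set, so they are measurable. Write $\ell_i(\bm{h})=\ell(\bm{h}(\bm{x}_i),\bm{y}_i)$ and
$$
\Phi=\sup_{\bm{h}}\big(R(\bm{h})-\hat R_l(\bm{h})\big),\qquad
\Psi=\frac1l\,\E_{\bm\sigma}\sup_{\bm{h}}\sum_i\sigma_i\ell_i(\bm{h}).
$$
Let $\ell_i'$ be the losses on an independent copy of the sample. Jensen's inequality and the symmetry of $\ell_i'-\ell_i$ give
$$
l\,\E\Phi\le\E\sup_{\bm{h}}\sum_i(\ell_i'-\ell_i)(\bm{h})=\E\sup_{\bm{h}}\sum_i\sigma_i(\ell_i'-\ell_i)(\bm{h})\le2l\,\E\Psi .
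$$
Changing one example moves $\Phi-2\Psi$ by at most $3B/l$. By Lemma \ref{conc}(ii), $\Phi\le2\Psi+3\varepsilon$ with probability at least $1-\delta$.

Now fix the sample. We may assume that each $\Rad(\cH_j)$ is finite, so that the scores $\bm{h}(\bm{x}_i)$ are bounded on $\cH$. Let $\bm\eta$ be uniform on $\{\pm1\}^C$. The Lipschitz condition and Lemma \ref{flip} give $\ell_i(\bm{h})-\ell_i(\bm{h}')\le\sqrt2L\,\E_{\bm\eta}|\bm\eta^\top(\bm{h}-\bm{h}')(\bm{x}_i)|$. Hence, for any bounded function $g$ on $\cH$,
\begin{align*}
2\,\E_{\sigma_i}\sup_{\bm{h}}\big[g(\bm{h})+\sigma_i\ell_i(\bm{h})\big]
&=\sup_{\bm{h},\bm{h}'}\big[g(\bm{h})+g(\bm{h}')+\ell_i(\bm{h})-\ell_i(\bm{h}')\big]\\
&\le\E_{\bm\eta}\sup_{\bm{h},\bm{h}'}\big[g(\bm{h})+g(\bm{h}')+\sqrt2L\,|\bm\eta^\top(\bm{h}-\bm{h}')(\bm{x}_i)|\big]\\
&=2\,\E_{\bm\eta}\sup_{\bm{h}}\big[g(\bm{h})+\sqrt2L\,\bm\eta^\top\bm{h}(\bm{x}_i)\big].
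\end{align*}
In the last step, the symmetry between $\bm{h}$ and $\bm{h}'$ removes the absolute value, and $-\bm\eta$ has the same law as $\bm\eta$. Apply this for $i=1,\dots,l$ in turn, with a fresh $\bm\eta$ each time and with $g$ the sum of the other terms. The resulting supremum splits over $j$, and we get $\Psi\le\sqrt2L\sum_j\Rad(\cH_j)$. \qed

\medskip
We now come to the main theorem.

\begin{theorem}[Main Theorem]\label{main}
For every batch, the class $\cH_j$ in Eq.~(\ref{class}) satisfies
$$
\frac1{\sqrt2}\,\frac Ul\le\Rad(\cH_j)\le\frac Ul,
\qquad
U^2=\ta^{-1}\Tr(\mat{K}_{ll})-\tb\Tr\big(\mat{J}^\top(\mat{I}+\tb\mat{M})^{-1}\mat{J}\big),
$$
where $\mat{J}=\ta^{-1}\mat{G}^\top\mat{K}_l^\top$ and $\mat{M}=\ta^{-1}\mat{G}^\top\mat{K}\mat{G}$.
\end{theorem}

The statement is deterministic, so the center, the parameters and the graph may depend on the data in any way. Both constants are attained (Section \ref{sharp}).

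\medskip
\noindent\textbf{Proof of Theorem \ref{main}}~~~
We have $\mat{J}=\ta^{-1}\mat{Z}^\top\mat{X}_l$ and $\mat{M}=\ta^{-1}\mat{Z}^\top\mat{Z}\succeq0$. So $\mat{P}\mat{X}_l=\ta(\mat{X}_l+\tb\mat{Z}\mat{J})$ and $\mat{P}\mat{Z}=\ta\mat{Z}(\mat{I}+\tb\mat{M})$, and therefore
$$
\mat{A}=[\bm{a}_1,\dots,\bm{a}_l]:=\ta^{-1}\big(\mat{X}_l-\tb\mat{Z}(\mat{I}+\tb\mat{M})^{-1}\mat{J}\big)
\quad\text{satisfies}\quad\mat{P}\mat{A}=\mat{X}_l .
$$
In the inner product $\langle\bm{v},\bm{w}\rangle_{\mat{P}}=\bm{v}^\top\mat{P}\bm{w}$, this gives $\bm{v}^\top\bm{x}_i=\langle\bm{v},\bm{a}_i\rangle_{\mat{P}}$ and $\sum_i\|\bm{a}_i\|_{\mat{P}}^2=\Tr(\mat{X}_l^\top\mat{A})=U^2$. The term $\sum_i\sigma_i\bar{\bm{w}}_j^\top\bm{x}_i$ has mean zero, so
$$
l\,\Rad(\cH_j)=\E\sup_{\|\bm{v}\|_{\mat{P}}\le1}\Big\langle\bm{v},\sum_i\sigma_i\bm{a}_i\Big\rangle_{\mat{P}}=\E\Big\|\sum_i\sigma_i\bm{a}_i\Big\|_{\mat{P}} .
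$$
By Lemma \ref{flip}, this lies between $U/\sqrt2$ and $U$. \qed

\medskip
Only the finite matrix $\mat{I}+\tb\mat{M}$ was inverted. The same proof therefore covers every positive semidefinite kernel, with the $\bm{x}_i$ read as feature vectors and transposes as adjoints.

\medskip
Finally, consider the whole evolution, with times $0=t_0\le\dots\le t_K\le1$ and models $\mat{W}_k=[\bm{w}_1(t_k),\dots,\bm{w}_C(t_k)]$. Let $\Gamma_k(\mat{W})$ be the gap $R(\mat{W})-\hat R_l(\mat{W})$ for the distribution and batch at time $t_k$. Let $\E_k$ average over that batch with the past held fixed, and set
$$
\bar\Gamma=\frac1K\sum_{k=1}^K\Gamma_k(\mat{W}_k),\qquad
\Lambda_k=\sum_{j=1}^C\|\bm{w}_j(t_k)-\bm{w}_j(t_{k-1})\| .
$$
In this notation, Theorem 3 of \cite{DAL} asserts that, with probability at least $1-\delta$,
\begin{equation}\label{printed}
\bar\Gamma\le\frac{2\sqrt2L}{K}\sum_{k=1}^K\E_k\Lambda_k+\varepsilon .
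\end{equation}
The proof there assumes $\|\bm{x}\|\le1$ and treats the trajectory as given. Part (a) below covers that case, and the other parts cover learned trajectories.

\begin{theorem}\label{trajectory}
Assume $\|\bm{x}\|\le1$. Each of the following bounds holds with probability at least $1-\delta$.
\begin{itemize}
\item[(a)] If the trajectory is fixed in advance, then $\bar\Gamma\le\varepsilon$, which implies (\ref{printed}).
\item[(b)] Suppose that $\mat{W}_0$ and the batches are independent, and that $\mat{W}_k$ is a measurable function of $\mat{W}_0$ and the first $k$ batches. Then $\bar\Gamma\le\frac{2L}K\sum_k\Lambda_k+\varepsilon$.
\item[(c)] In the setting of (b), if $K\ge4l$, then $\bar\Gamma\le\frac{2L}K\sum_k\E_k\Lambda_k+\varepsilon$, which implies (\ref{printed}).
\end{itemize}
Moreover, if each $\bm{w}_j$ is continuously differentiable and $t_K=1$, then $\sum_k\Lambda_k\to\sum_j\int_0^1\|\dot{\bm{w}}_j(t)\|\,\mathrm{d}t$ as the mesh of the partition tends to zero.
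\end{theorem}

The integral is the Fisher--Rao length used in \cite{DAL}, where the metric tensor is the identity.

\medskip
\noindent\textbf{Proof of Theorem \ref{trajectory}}~~~
By Markov's inequality with $s=4l\varepsilon/B^2$, a variable $Y$ is at most $\varepsilon$ with probability at least $1-\delta$ whenever
\begin{equation}\label{mgf}
\E e^{sY}\le e^{s^2B^2/(8l)}\quad\text{for all }s>0 .
\end{equation}
If a model $\mat{V}_k$ is independent of batch $k$, then $\Gamma_k(\mat{V}_k)$ satisfies (\ref{mgf}): condition on $\mat{V}_k$ and apply Lemma \ref{conc}(i) to each example. By convexity of the exponential, $\frac1K\sum_k\Gamma_k(\mat{V}_k)$ satisfies (\ref{mgf}) too. The choice $\mat{V}_k=\mat{W}_k$ proves (a). The choice $\mat{V}_k=\mat{W}_{k-1}$ proves (b), because the losses of $\mat{W}_k$ and $\mat{W}_{k-1}$ differ everywhere by at most $L\Lambda_k$, and so
$$
\Gamma_k(\mat{W}_k)\le\Gamma_k(\mat{W}_{k-1})+2L\Lambda_k .
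$$

For (c), apply $\E_k$ to this inequality to get $\E_k\Gamma_k(\mat{W}_k)\le2L\,\E_k\Lambda_k$. Let $Y=\bar\Gamma-\frac1K\sum_k\E_k\Gamma_k(\mat{W}_k)$. Since $|\Gamma_k|\le B$, applying Lemma \ref{conc}(i) conditionally for $k=K,\dots,1$ gives $\E e^{sY}\le e^{s^2B^2/(2K)}$. This implies (\ref{mgf}) when $K\ge4l$.

For the limit, put $\Delta t_k=t_k-t_{k-1}$. By uniform continuity of $\dot{\bm{w}}_j$, we have $\|\bm{w}_j(t_k)-\bm{w}_j(t_{k-1})\|=\Delta t_k(\|\dot{\bm{w}}_j(t_k)\|+o(1))$ uniformly in $k$. Summing gives a Riemann sum plus $o(1)$. \qed

\subsection{Discussion}

We now explain the differences between our statements and those of \cite{DAL}. The proofs above do not use this subsection.

\subsubsection{The Constants of the Main Theorem Are Optimal}\label{sharp}

Take $d=1$, $l\ge2$, $x_1=1$, $x_2=-1$, and let all other labeled points be $0$. For any graph and parameters, $\mat{P}$ is a number $p>0$ and $a_i=x_i/p$. Thus
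$$
U^2=\frac2p,\qquad l\,\Rad(\cH_j)=\frac{\E|\sigma_1-\sigma_2|}{\sqrt p}=\frac1{\sqrt p}=\frac U{\sqrt2}<\frac U{\sqrt[4]2}.
$$
So our lower bound is attained, and the one printed in \cite{DAL} is false. The error comes from Lemma 3 there, which quotes the squared Kahane--Khintchine inequality with $1/\sqrt2$ in place of $1/2$. Changing $x_2$ to $0$ attains the upper bound.

\subsubsection{An Ellipsoid That Contains the Trained Model}

The passage from (\ref{objective}) to (\ref{class}) in \cite{DAL} omits a cross term and divides the constraint equally among the columns. Since Theorem \ref{main} allows any center and parameters, this is easily repaired. Put $\mat{Q}=\alpha\mat{I}+\beta\mat{Z}\mat{Z}^\top$ and $\mat{W}^\circ=\alpha\mat{Q}^{-1}\bar{\mat{W}}$. Up to an additive constant, the penalty in (\ref{objective}) equals $\sum_j(\bm{w}_j-\bm{w}_j^\circ)^\top\mat{Q}(\bm{w}_j-\bm{w}_j^\circ)$. At a minimizer this sum is at most $r=\hat R_l(\mat{W}^\circ)$, by comparison with $\mat{W}^\circ$. If $r=0$, the minimizer is $\mat{W}^\circ$. Otherwise its $j$-th score lies in the class (\ref{class}) with center $\bm{w}_j^\circ$ and $(\ta,\tb)=(\alpha/r,\beta/r)$.

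\subsubsection{Dependence on the Sample Cannot Be Arbitrary}

The proof of Theorem 1 in \cite{DAL} invokes a bound for a fixed class. The conclusion can fail for the class (\ref{class}) when its graph includes the labeled points. Take $C=1$ and $d=2(l+u)$. Let $\bm{x}$ be $\bm{0}$ with probability $1/2$, and otherwise a uniformly random standard basis vector. Take $\ell(z,y)=1+\min(1,|z|)$, $\bar{\bm{w}}_1=\bm{0}$ and $\alpha=1/d$, so that $(\ta,\tb)=(1/d,\beta)$. Use the complete graph with weights $e^{-\|\bm{x}_i-\bm{x}_k\|^2}$.

The sum of the basis vectors absent from the batch belongs to $\cH_1$ for every $\beta$, and its gap is at least $1/4$. With probability $1-2^{-(l+u)}$ the batch contains $\bm{0}$. The edges at that point then force $|h(\bm{x}_i)|\le\sqrt{e/\beta}$ for all $h\in\cH_1$, so $\Rad(\cH_1)\le\sqrt{e/\beta}$. The bound therefore fails for $\delta=1/2$ once $l$ and $\beta$ are large.

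Likewise, (\ref{printed}) can fail for a learned trajectory when $K$ is small. Take $K=C=1$, $d=2l$, $\bm{x}$ uniform on the standard basis, $\ell(z,y)=\min(1,|z|)$ and $\mat{W}_0=\bm{0}$. If $\bm{x}_1$ is the first basis vector, let $\mat{W}_1$ be the sum of the basis vectors absent from the labeled sample. Otherwise let $\mat{W}_1=\bm{0}$. Then $\bar\Gamma\ge1/2$ with probability $1/d$, while $\E_1\Lambda_1\le d^{-1/2}$. For $\delta=1/(2d)$, the right side of (\ref{printed}) tends to $0$ as $l\to\infty$.

\section{Related Works}

One line of related work concerns the complexity of regularized kernel classes. Rosenberg and Bartlett \cite{RB} proved the prototype of Theorem \ref{main} for co-regularization, and \cite{DAL} follows their computation. Sindhwani, Niyogi and Belkin \cite{SNB} absorbed a graph penalty into the inner product and found the new reproducing kernel. Sindhwani and Rosenberg \cite{SR} used this idea to shorten the proof in \cite{RB}. Mey, Viering and Loog \cite[Section 6]{MVL} applied it to manifold regularization, and obtained an equivalent form of Theorem \ref{main} with the correct constant. Our change of inner product is due to these authors. Our proof differs in two respects. (1) The construction of a deformed reproducing kernel Hilbert space shrinks to the check $\mat{P}\mat{A}=\mat{X}_l$. (2) The lower bound, which they import, is proved.

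A second line concerns the sharp inequality itself, first proved by Szarek \cite{Szarek}. The two shortest proofs we know are the following. Lata{\l}a and Oleszkiewicz \cite{LO} combine the pointwise bound $(l-2)\|S\|\le\sum_i\|S_i\|$ with a spectral gap for even functions on the cube, obtained from the Walsh expansion. Their result holds in every normed space, which ours does not. Tang and Tkocz \cite{TT} prove $\E|S|^3\le2\,\E S^2\,\E|S|$ for real coefficients, and observe in their Section 5.2 that Cauchy--Schwarz then gives Szarek's inequality. They derive the third-moment bound either from Schur concavity or, more briefly, from an integral identity of Bara\'nski et al.\ \cite{BMNO} and a convex comparison between uniform variables and signs. Reaching Theorem \ref{main} from there also requires a transfer from scalars to vectors.

Lemma \ref{flip} takes the pointwise bound from \cite{LO}, and the third-moment target and last step from \cite{TT}. Exchanging $S$ and $S_i$ is a device familiar from Stein's method \cite{Stein}. What we believe to be new is Eq.~(\ref{key}): multiplying the pointwise bound by $\|S\|^2$ and exchanging yields the third-moment bound at once. (1) Compared with \cite{LO}, this removes the Walsh expansion and the spectral gap. (2) Compared with \cite{TT}, it removes the integral identity, the convex comparison and the transfer to vectors. Both earlier proofs are already short, so the saving over them lies mainly in the tools required.

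For the trajectory bound, the closest predecessor of \cite{DAL} is Gao and Chaudhari \cite{GC}, who relate the average gap to the Fisher--Rao length through Rademacher complexity. Our proof instead evaluates the previous model on the fresh batch, as in online-to-batch conversion \cite{CCG}.

\section{Conclusion}

The two-sided complexity bound for DAL follows, with optimal constants, from one linear identity and the symmetry of a single sign flip. The printed lower constant $2^{-1/4}$ is false and must be replaced by $2^{-1/2}$. The local and trajectory bounds hold as printed for classes and trajectories fixed in advance. The trajectory bound also holds for learned models when $K\ge4l$, and for every $K$ if realized lengths replace expected ones. A local risk bound for ellipsoids built from the labeled sample would need a different statement, and we have not given one.

\begin{thebibliography}{99}

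\bibitem{DAL} C. Xu, X. Tang, G. Liu, Y. Qian, C. Hou, Theoretically guaranteed distribution adaptable learning, arXiv:2411.02921, 2024.

\bibitem{SR} V. Sindhwani, D. S. Rosenberg, An RKHS for multi-view learning and manifold co-regularization, in: ICML, 2008, pp. 976--983.

\bibitem{MVL} A. Mey, T. Viering, M. Loog, A distribution dependent and independent complexity analysis of manifold regularization, arXiv:1906.06100, 2019.

\bibitem{Szarek} S. J. Szarek, On the best constants in the Khinchin inequality, Studia Math. 58 (1976) 197--208.

\bibitem{TT} C. Tang, T. Tkocz, Szarek and Ball made simple, arXiv:2610.28384, 2026.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13--30.

\bibitem{McDiarmid} C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148--188.

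\bibitem{BM} P. L. Bartlett, S. Mendelson, Rademacher and Gaussian complexities: risk bounds and structural results, J. Mach. Learn. Res. 3 (2002) 463--482.

\bibitem{Maurer} A. Maurer, A vector-contraction inequality for Rademacher complexities, in: ALT, 2016.

\bibitem{RB} D. S. Rosenberg, P. L. Bartlett, The Rademacher complexity of co-regularized kernel classes, in: AISTATS, 2007.

\bibitem{SNB} V. Sindhwani, P. Niyogi, M. Belkin, Beyond the point cloud: from transductive to semi-supervised learning, in: ICML, 2005.

\bibitem{LO} R. Lata{\l}a, K. Oleszkiewicz, On the best constant in the Khinchin--Kahane inequality, Studia Math. 109 (1994) 101--104.

\bibitem{BMNO} A. Bara\'nski, D. Murawski, P. Nayar, K. Oleszkiewicz, On the optimal $L_p$--$L_4$ Khintchine inequality, arXiv:2503.11869, 2025.

\bibitem{Stein} C. Stein, Approximate Computation of Expectations, Institute of Mathematical Statistics, 1986.

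\bibitem{GC} Y. Gao, P. Chaudhari, An information-geometric distance on the space of tasks, in: ICML, 2021; arXiv:2011.00613.

\bibitem{CCG} N. Cesa-Bianchi, A. Conconi, C. Gentile, On the generalization ability of on-line learning algorithms, IEEE Trans. Inform. Theory 50 (2004) 2050--2057.

\end{thebibliography}

\end{document}
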